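# Wave Packets and the Classification of Warping-Invariant Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the real tight frames of $L^2(\mathbb R^2)$ in which smooth warpings $f\mapsto h\cdot(f\circ g)$ have matrices bounded on $\ell_1$. No localization or group structure is assumed. On each frequency octave, the $\ell_1$ norm of the coefficients is equivalent, up to a weight, to a wave packet norm. The frequency tile is a translate of an approximate subring of $\mathbb C$, and its angular width is at least parabolic. When the weights are bounded, the tiles determine the whole norm. Conversely, every admissible sequence of tiles comes from a tight frame in which warpings are bounded on all $\ell_p$, $0<p\le1$. The $(\alpha,\beta)$ triangle of Demanet and Ying is therefore forced by invariance, but it is not a complete list: each point with $1/2\le\beta<\alpha<1$ carries a continuum of inequivalent transforms. Among real invariant tight frames, wave atoms are characterized up to equivalence by their sparsity on oscillatory patterns.

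**Keywords.** Wave Atoms, Warping, Diffeomorphism, Sparsity, Tight Frame, Approximate Ring.

## 1 Introduction

Wavelets, curvelets and wave atoms were designed for different kinds of images, but they share one property: a sparse expansion stays sparse after a smooth change of coordinates. Demanet and Ying [6] turned this property into a design principle. They proposed to index wave packets by two exponents, so that a frequency tile at distance $N$ from the origin has radial length $N^\alpha$ and transverse width $N^\beta$. They located the warping-invariant transforms in the triangle

$$1/2\le\beta\le\alpha\le1,$$

whose vertices are wavelets, curvelets and wave atoms. They then selected wave atoms as the point best suited to oscillatory patterns.

This reasoning compares the members of a list drawn up in advance. It leaves open whether invariance forces a frame to behave like wave packets at all, and whether the list is complete. In this paper we answer both questions for real tight frames in the plane. The first answer is yes. The second is no, and we describe the missing transforms.

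### 1.1 Invariant Frames and Their Tiles

Let $\Phi=\{\varphi_\mu\}$ be a countable tight frame of $L^2(\mathbb R^2)$, with frame bound one, made of real-valued functions. Any real orthonormal basis is allowed. We measure sparsity by

$$\|f\|_\Phi=\sum_\mu|\langle f,\varphi_\mu\rangle|,$$

and call two frames *equivalent* when these norms are equivalent.

A *warping* is an operator $Wf=h\cdot(f\circ g)$, where $h$ is smooth and $g$ is a diffeomorphism of $\mathbb R^2$. A family of warpings is *bounded* if $h$, $\nabla g$, $(\nabla g)^{-1}$ and each of their derivatives are uniformly bounded. For instance, the translations form a bounded family.

**Definition 1.1.** *The frame $\Phi$ is* invariant *if $\sup_{W,\mu}\|W\varphi_\mu\|_\Phi<\infty$ for every bounded family of warpings.*

To describe the tiles, we identify the frequency plane with $\mathbb C$.

**Definition 1.2.** *A* gauge *of width $\theta\in(0,1]$ is an even function $\rho$ on $\mathbb C$ such that*

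$$\rho(z+z')\le\rho(z)+\rho(z'),\qquad \rho(zz')\le\rho(z)\rho(z'),\qquad \max\Big(|z|,\frac{|\operatorname{Im}z|}\theta\Big)\le\rho(z)\le\frac{|z|}\theta,$$

*and whose balls $R_s=\{\rho<s\}$ are doubling: for some $D$, every $R_{2s}$ is covered by $D$ translates of $R_s$. We write $m=|R_1|$.*

A gauge need not be homogeneous, and its balls need not be connected. Up to a bounded number of translates they are closed under both addition and multiplication, so they are approximate subrings of $\mathbb C$.

The tiles of $\rho$ are the sets $a(1+R_s)$ with $a\ne0$. Let $\|F\|_A$ denote the $L^1$ norm of the inverse Fourier transform $\check F$. The wave packet norm attached to $\rho$ is

$$\|f\|_\rho=m^{-1/2}\int_{\mathbb C}\big\|\hat f\cdot\sigma_\rho(\cdot/a)\big\|_A\,\frac{da}{|a|},\qquad \sigma_\rho(\omega)=\frac{|R_{1/4}\cap(\omega-1+R_{1/4})|}{|R_{1/4}|}.$$

Two sequences of gauges are *commensurable* if, for each index, either unit ball is covered by a bounded number of translates of the other. A sequence $(\rho_j)_{j\ge1}$ is *admissible* if

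- its doubling constants are bounded;
- its widths obey $\theta_j\ge c\,2^{-j/2}$ for some $c>0$; and
- it is commensurable with the shifted sequence $(\rho_{j+1})$.

### 1.2 The Classification

The $j$-th *octave* is $\{2^{j-1}\le|\omega|\le2^{j+1}\}$. Fix a radial Littlewood–Paley partition $\sum_{j\ge0}\Delta_j=1$, with smooth square roots, such that $\Delta_j$ is supported in the $j$-th octave for $j\ge1$. Put

$$w_j=\inf\{\|f\|_\Phi:\ \|f\|_2=1,\ \hat f\text{ supported in the }j\text{-th octave}\}\ \ge1.$$

We call $\Phi$ *economical* if $\sup_jw_j<\infty$. This only asks that each octave contain one function with a sparse expansion.

**Theorem 1.3.** *Let $\Phi$ be a real invariant tight frame of $L^2(\mathbb R^2)$. Then each $w_j$ is finite, and there is an admissible sequence $(\rho_j)$, unique up to commensurability, such that*

$$\|f\|_\Phi\approx w_j\|f\|_{\rho_j}\quad\text{whenever }\hat f\text{ is supported in the }j\text{-th octave},\tag{1}$$

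*with constants independent of $j$. If $\Phi$ is economical, then*

$$\|f\|_\Phi\approx\|\Delta_0f\|_{L^1}+\sum_{j\ge1}\|\Delta_jf\|_{\rho_j}\qquad\text{for all }f\in L^2.\tag{2}$$

*Two such economical frames are equivalent if and only if their gauges are commensurable.*

**Theorem 1.4.** *Every admissible sequence arises in this way from a real, economical, invariant tight frame. The frame can be chosen so that, for every $p>0$ and every bounded family of warpings,*

$$\sup_{W,\mu}\sum_\nu|\langle W\varphi_\mu,\varphi_\nu\rangle|^p<\infty.$$

### 1.3 Importance

Theorem 1.3 attaches exponents to an arbitrary invariant frame, through

$$\theta_j=2^{(\beta_j-1)j},\qquad m_j=2^{(\alpha_j+\beta_j-2)j}.$$

We say that $\Phi$ has *type* $(\alpha,\beta)$ if $(\alpha_j,\beta_j)=(\alpha,\beta)+O(1/j)$.

**Corollary 1.5.** *The following hold for real invariant tight frames of $L^2(\mathbb R^2)$.*

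*(a) The points $(\alpha_j,\beta_j)$ lie within $O(1/j)$ of the triangle $1/2\le\beta\le\alpha\le1$.*

*(b) Each point of the sides $\alpha=\beta$ and $\alpha=1$ is the type of exactly one equivalence class of economical frames. Every other point of the triangle is the type of a continuum of such classes.*

*(c) Suppose that $\|h\sin(Nx_1)\|_\Phi=O(N^{1/2})$ for one nonzero $h\in C_c^\infty$. Then $\Phi$ is economical, and (2) holds with the wave atom gauges $\rho_j(z)=2^{j/2}|z|$.*

*(d) If $e^{i\sqrt{-\Delta}}$ is also bounded for $\|\cdot\|_\Phi$, then $\theta_j\approx2^{-j/2}$.*

The hypothesis in (c) is the bound of [6, Lemma 2.3] for $p=1$. Thus the two properties that motivated wave atoms also characterize them. Part (d) makes rigorous, for all real invariant tight frames, the heuristic of Candès and Demanet [4] that wave propagation requires parabolic scaling.

### 1.4 Organization

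Section 2 proves Theorem 1.3. Section 3 constructs the frames of Theorem 1.4 and discusses related work. Section 4 gives explicit examples and proves Corollary 1.5.

## 2 Structure of Invariant Frames

### 2.1 Properties of Gauges

We use $\hat f(\omega)=\int e^{-ix\cdot\omega}f(x)\,dx$ and $e_y(\omega)=e^{iy\cdot\omega}$. Implied constants never depend on $j$. They may depend on the frame or admissible sequence, on fixed radii, and on decay orders $M$, which are arbitrary.

Write $Q_s=1+R_s$. Doubling gives $|R_s|\gtrsim s^Cm$ for $s\le1$ and $|R_s|\lesssim s^Cm$ for $s\ge1$. By packing, commensurability is equivalent to $|R_1\cap R_1'|\gtrsim\max(m,m')$. The axioms also give

$$\theta^2\lesssim m\lesssim\theta,\qquad \rho(\omega z)\le(1+\rho(\omega-1))\rho(z),\qquad 1/Q_s\subset Q_{2s}\quad(s\le1/2).\tag{3}$$

For the last inclusion, note that $u=(1+z)^{-1}-1$ obeys $u=-z-zu$.

Gauges can be built from the real line. Let $\rho^0$ be an even, subadditive, submultiplicative, doubling function on $\mathbb R$, with $\rho^0(0)=0$ and $\rho^0(t)\ge|t|$. Then

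$$\rho(z)=\inf_{t\in\mathbb R}\big(\rho^0(t)+|z-t|/\theta\big)\tag{4}$$

is a gauge of width $\theta$, with $m\approx\theta\,|R_1^0+[-\theta,\theta]|$. Submultiplicativity follows by expanding $(t+u)(t'+u')$.

Call a bounded function *$\rho$-smooth* if its iterated differences with steps $z_1,\dots,z_k$ are at most $C_k\rho(z_1)\cdots\rho(z_k)$. Functions with bounded derivatives of all orders are $\rho$-smooth. By the product and chain rules for differences, $\rho$-smoothness survives products, application of smooth functions, and linear changes of variable that are Lipschitz for $\rho$.

Finally, define the subadditive function

$$\rho^*(y)=\sup_{z\ne0}\frac{|e_y(z)-1|}{\rho(z)},\qquad \theta|y|\le\rho^*(y)\le|y|.$$

**Lemma 2.1.** *(a) For fixed $s$ there is a $\rho$-smooth function with values in $[0,1]$, symmetric about $1$, equal to $1$ on $Q_s$ and supported in $Q_{2s}$.*

*(b) For $t\ge1$ we have $|\{\rho^*\le t\}|\lesssim t^C/m$. This uses only the additive axioms and doubling.*

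*(c) If $\psi$ is $\rho$-smooth and has support of area $O(m)$, then $|\check\psi|\lesssim m(1+\rho^*)^{-M}$ and $\|\psi\|_A\lesssim1$.*

*(d) For fixed $t>0$ we have $|\{\rho^*\le t\}|\approx1/m$.*

*Proof.* (a) Convolve the indicator of $Q_{3s/2}$ with all the tents $(s2^{-l-2}-\rho)_+$, $l\ge1$, normalized in $L^1$. By doubling, the difference of the $l$-th normalized tent with step $z$ has $L^1$ norm $O(2^l\rho(z)/s)$.

(b) If $\rho^*(y)\le t$, then $|e_y-1|\le1/2$ on $R_{1/(2t)}$. Apply Plancherel to the indicator of that ball.

(c) Take $M$ differences with a step that nearly attains $\rho^*(y)$, and integrate using (b).

(d) Let $\psi$ be as in (a). By (c) and Plancherel, $|\check\psi|\gtrsim m$ on a set of area $\gtrsim1/m$, and $\rho^*\lesssim1$ there. The corresponding functions $e_y$ are uniformly Lipschitz for $\rho$. Fix $L$, pigeonhole their values on a fine net of $R_L$, and take differences. This gives a set of $y$ of area $\gtrsim_L1/m$ with $|e_y-1|\le1$ on $R_L$. Considering the multiples $nz$ with $n\rho(z)<L$ shows that $\rho^*(y)\lesssim1/L$ for these $y$. □

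From now on, $\sigma$ is the function of part (a) with $s=1/100$.

### 2.2 Structure: Heuristics

Averaging over translations, rotations and dilations replaces the frame by a single window at each scale. This window is nearly as sparse in its own orbit as any function can be, which makes its frequency support nearly closed under both addition and multiplication. Shears force the support to be an interval in the angular variable. A curved diffeomorphism forces that interval to have width at least $N^{-1/2}$.

The delicate point is the phase of the window, which could a priori be a chirp. Real frames are invariant under conjugation, so the square of the phase should be trivial. To pass from the square to the phase itself, we extract square roots inside the approximate ring.

### 2.3 Structure: Proof

Let $\Phi$ be a real invariant tight frame. Expanding in the frame gives $\|Wf\|_\Phi\lesssim\|f\|_\Phi$ over bounded families, and $W=I$ gives $\|\varphi_\mu\|_\Phi\lesssim1$. Fix a nonzero cutoff $\chi=\chi_0^2$, with $\chi_0\in C_c^\infty$ real.

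**Lemma 2.2.** *We have $\int\|\chi(\cdot-x)f\|_\Phi\,dx\lesssim\|f\|_\Phi$.*

*Proof.* Fix $x\in[0,1]^2$ and let $b_k=\chi_0(\cdot-x-k)$ for $k\in\mathbb Z^2$. Put $B(f,\nu)=(\sum_k|\langle b_kf,\varphi_\nu\rangle|^2)^{1/2}$. The multipliers $\sum\pm b_k$ form a bounded family, so Khintchine's inequality gives $\sum_\nu B(f,\nu)\lesssim\|f\|_\Phi$. Expanding $b_kf$ in the frame and using Cauchy–Schwarz in $k$,

$$\sum_k\|b_k^2f\|_\Phi\le\sum_{\mu,\nu}B(f,\mu)B(\varphi_\mu,\nu)\lesssim\|f\|_\Phi.$$

Now integrate in $x$. □

Fix $N=2^j$ and $w=w_j$. Translation invariance makes convolution with $L^1$ functions bounded for $\|\cdot\|_\Phi$. Applying $\Delta_j$ to a suitable frame element shows that $w<\infty$.

We represent $f$ by $F(\omega)=N\hat f(N\omega)$, and set $\|F\|=\|f\|_\Phi/w$. A *band function* is an $F\in L^2$ supported in an annulus $\{1/K\le|\omega|\le K\}$, with $K$ independent of $j$. For band functions,

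$$\|UF\|\lesssim\|U\|_A\|F\|,\qquad \|F\circ L\|+\|\bar F\|\lesssim\|F\|,\qquad \|F\|_2\lesssim\|F\|,\tag{5}$$

where $L$ ranges over a compact subset of $GL_2(\mathbb R)$. The bound for $\bar F$ uses the reality of $\Phi$ and the reflection $x\mapsto-x$. The last bound follows by cutting $F$ smoothly into pieces that dilate into the octave.

Call a band function a *generator* if $\|F\|_2\approx\|F\|\approx1$. Generators exist by the definition of $w$.

Write $d^\times a=da/|a|^2$ and $G_a(\omega)=G(\omega/a)$, and define

$$(F,G)=\int F\bar G\,d^\times\omega,\qquad [F,G]=[G,F]=\int\|F\bar G_a\|_A\,d^\times a.$$

The identity $(U,V)F=\int(F\bar V_b)\,U_b\,d^\times b$ yields, for band functions,

$$|(U,V)|\,[F,G]\le[F,V]\,[U,G],\qquad |(U,V)|\,\|F\|\lesssim[F,V]\,\|U\|.\tag{6}$$

**Lemma 2.3.** *Let $F,G$ be band functions.*

*(a) $[F,G]\lesssim\|F\|\,\|G\|$.*

*(b) If $G$ is a generator, then $\|F\|\approx[F,G]$.*

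*(c) If $F$ is a generator, $[G,G]\lesssim1$ and $|(F,G)|\gtrsim1$, then $G$ is a generator.*

*Proof.* Let $\eta_\nu$ represent $\Delta_j(\chi\varphi_\nu)$. Computing the Hilbert–Schmidt norm of $\Delta_j\chi$ gives $\sum\|\eta_\nu\|_2^2\approx N^2$. Since $\|\eta_\nu\|_2\lesssim\|\eta_\nu\|\lesssim1/w$, we get $\sum\|\eta_\nu\|_2\gtrsim N^2w$.

Let $f_a$ have Fourier transform $(\hat f)_a$. Then

$$\|F_a\bar\eta_\nu\|_A=N^2\int|\langle(\Delta_jf_a)(\cdot+x),\chi\varphi_\nu\rangle|\,dx.\tag{7}$$

Only a compact set of $a$ contributes, so Lemma 2.2 and translation invariance give

$$\sum_\nu[F,\eta_\nu]\lesssim N^2w\|F\|.\tag{8}$$

By (6), $\|\eta_\nu\|_2[F,G]^{1/2}\lesssim[F,\eta_\nu]^{1/2}[G,\eta_\nu]^{1/2}$. Summing over $\nu$ and using Cauchy–Schwarz proves (a). Parts (b) and (c) follow from (a) and the second inequality in (6). □

We now determine where a generator is large.

**Lemma 2.4.** *There is a number $m>0$ such that all band functions obey*

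$$\|G\|_\infty\lesssim m^{-1/2}\|G\|,\qquad \|G\|_1\lesssim m^{1/2}\|G\|.\tag{9}$$

*There are also a generator $F$, a number $\theta\in(0,1]$, and a union $T$ of intervals $[k\theta,(k+1)\theta]$ inside a fixed compact subset of $(0,\infty)$, such that*

$$\theta|T|\approx m,\qquad |T/T|\lesssim|T|,\qquad \|1_T*1_T\|_2^2\gtrsim|T|^3.\tag{10}$$

*Above each interval of $T$, the set where $|F|\gtrsim m^{-1/2}$ and $|\operatorname{Im}\omega|\lesssim\theta$ has area $\gtrsim\theta^2$.*

*Proof.* Let $F$ be a generator. Since $\|\cdot\|_A\ge\|\cdot\|_\infty$, we have

$$[G,F]\gtrsim\|G\|_\infty\|F\|_1+\|G\|_1\|F\|_\infty.$$

Put $m=\|F\|_\infty^{-2}$. Then $\|F\|_1\gtrsim m^{1/2}$, and (9) follows from Lemma 2.3.

For small $c$, the set $\{|F|\ge cm^{-1/2}\}$ therefore has area $\approx m$. Let $E$ be a compact subset of comparable area, made of density points. If $a\in LE/E$, then $\|(F\circ L^{-1})\bar F_a\|_\infty\gtrsim1/m$. Lemma 2.3(a) gives

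$$|LE/E|\lesssim m,\tag{11}$$

uniformly for $L$ in compact sets.

*The angular variable.* Put $Z=E/E$ and $L_\zeta\omega=\omega+\zeta\bar\omega$, for $|\zeta|\le1/2$. By (11) and averaging, $|L_\zeta E\cap aE|\gtrsim m$ for some $a$. Hence $L_\zeta\omega/L_\zeta\omega'\in Z$ for a positive proportion of the pairs $(\omega,\omega')\in E\times E$. By Fubini, there is a set $\Omega\subset E\times E$ of measure $\gtrsim m^2$ such that each of its pairs has this property for a set of $\zeta$ of area $\gtrsim1$.

With $z=\omega/\omega'$ and $\zeta'=\zeta\overline{\omega'}/\omega'$, we compute

$$\frac{L_\zeta\omega}{L_\zeta\omega'}=z-2i(\operatorname{Im}z)\frac{\zeta'}{1+\zeta'}.$$

Let $\theta$ be a small fixed multiple of $\sup_\Omega|\operatorname{Im}(\omega/\omega')|>0$. A nearly extremal pair produces a set $Y\subset Z$ of diameter $O(\theta)$ and area $\gtrsim\theta^2$. By packing, for fixed $C$ the set $\mathbb D=\exp\{|u|\le C\theta\}$ is covered by $O(1)$ multiplicative translates of $Y/Y$.

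The Plünnecke–Ruzsa inequality [17] states that, in an abelian group, $|E/E|\lesssim|E|$ implies $|EEE/(EEE)|\lesssim|E|$. It passes from finite sets to compact subsets of $\mathbb C^*$ by discretization. Thus $|E\mathbb D|+|Z\mathbb D|\lesssim m$.

Some section of $\Omega$ has area $\gtrsim m$, and it lies in a double sector of aperture $O(\theta)$. After rotating $F$, the set $E_1=E\cap\{|\arg\omega|\le\theta\}$ has area $\gtrsim m$. Let $T$ be the union of the intervals $[k\theta,(k+1)\theta]$ that meet $\operatorname{Re}E_1$. The preceding bound gives $\theta|T|+\theta|T/T|\lesssim m$.

Discard the intervals above which $E_1$ has area less than $c'\theta^2$, together with those parts of $E_1$. For small $c'$ we keep $|E_1|\gtrsim m$, and so $\theta|T|\approx m$.

*Additive structure.* By (11), $|E_1\cap aE_1|\gtrsim m$ for a set of $a$ of area $\gtrsim m$. Since $[F,F]\lesssim1$, for one of these $a$ the function $U=F\bar F_a$ has $\|U\|_A\lesssim1/m$. Also $\|U\|_2^2\lesssim1/m$, so $\|\check U\|_{4/3}\lesssim m^{-3/4}$. With $X=E_1\cap aE_1$, Plancherel and Hölder give

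$$1\lesssim\int_X|U|\lesssim m^{-3/4}\|1_X*1_X\|_2^{1/2}.$$

Since $X\subset T\times[-C\theta,C\theta]$, the last bound in (10) follows. □

The next lemma is purely combinatorial. Its constants depend only on those in (10) and on the compact set containing $T$.

**Lemma 2.5.** *For $T$ and $\theta$ as above, there are a function $\rho^0$ as in (4), with bounded doubling constant, and a point $t_0\in T$, such that*

$$|R_1^0+[-\theta,\theta]|\lesssim|T|,\qquad |T\cap t_0(1+R_1^0)|\gtrsim|T|.$$

*Proof.* If the lemma failed, there would be a sequence of sets $T$ along no subsequence of which the conclusion holds with bounded constants. We may therefore argue along a sequence, and pass to subsequences freely.

A *model of rank $r$* consists of a normed space $V$ of dimension $r+1$, with balls $B_s$; a closed spanning subgroup $\Lambda\cong\mathbb Z^r\times\mathbb R$; and a linear functional $\lambda$ that is nonzero on the line contained in $\Lambda$. Writing $P_s=\lambda(\Lambda\cap B_s)$, we require, uniformly along the sequence,

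$$|P_1+[-\theta,\theta]|\lesssim|T|,\qquad |T\cap(x+P_1)|\gtrsim|T|\quad\text{for some }x.$$

Each $P_{2s}$ is covered by $5^{r+1}$ translates of $P_s$, so $|P_s|\approx|T|$ for fixed $s$.

The Balog–Szemerédi–Gowers and Freiman theorems [17] give the following. If a finite set $S\subset\mathbb Z$ has $\gtrsim|S|^3$ additive quadruples, then a positive proportion of $S$ lies in a generalized arithmetic progression of bounded rank and size $O(|S|)$. Apply this to the indices of the intervals of $T$. Using one integer coordinate for each step of the progression, and a real coordinate for the interval, we obtain a model of bounded rank.

*Minimal rank.* Take a model whose rank is minimal over all subsequences. It has two properties.

First, the shortest nonzero vector of $\Lambda\cap\ker\lambda$, if any, has length tending to infinity. Otherwise we could take the quotient by the line through a bounded such vector. The new $P_1$ would lie between the old $P_1$ and $P_C$, and the rank would drop.

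Second, $\Lambda\cap B_\epsilon$ eventually spans $V$, for each fixed $\epsilon$. Otherwise we could restrict to its span. The new $P_1$ would lie between $P_\epsilon$ and $P_1$, and again the rank would drop. Thus $\Lambda$ is $o(1)$-dense in $V$.

*Lifting multiplications.* Suppose that $t\approx1$ and that $Y=\{y\in P_2:ty\in P_2\}$ has measure $\gtrsim|T|$. Choose a bounded integer $J$ with $J|Y|>|P_3|$, and put $q=J!$.

For $v\in\Lambda\cap B_{1/J}$, two of the sets $Y+l\lambda(v)$, $0\le l\le J$, intersect. Hence $qt\lambda(v)=\lambda(v')$ for some $v'\in\Lambda\cap B_{4q}$. Since $\ker\lambda$ has no short lattice vectors, $v'$ is unique, and $v\mapsto v'$ is additive where defined.

Extend this map to $\Lambda$ by summing along chains with small steps. The sum does not depend on the chain, because a closed chain can be filled with small triangles with vertices in $\Lambda$. The extension is additive and locally bounded, so it comes from a linear map $A_t$ of $V$ with

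$$A_t\Lambda\subset\Lambda,\qquad \lambda A_t=qt\lambda,\qquad \|A_t\|\lesssim1.$$

The norm bound uses the density of $\Lambda$ once more.

*The ring.* Let $T_1=T\cap(x+P_1)$. The pairs $(t,t_1)\in T_1^2$ with $|T_1\cap(t/t_1)T_1|<c|T|$ have measure $O(c|T||T/T|)$. For small $c$, we can thus fix $t_1\in T_1$ and $T_2\subset T_1$, with $|T_2|\gtrsim|T|$, such that no $t\in T_2$ forms such a pair with $t_1$. Taking differences in $T_1\cap(t/t_1)T_1$ shows that $t/t_1$ and $t_1/t$ both lift for $t\in T_2$, with a common $q$.

Consider the triples $(A,v,a)\in\operatorname{End}(V)\times\Lambda\times\mathbb R$ with

$$A\Lambda\subset\Lambda,\qquad \lambda A=a\lambda,\qquad \lambda(v)=t_1a.$$

They form an additive group, closed under the product $(AA',Av',aa')$. Let $\rho^0(a)$ be the infimum of $\max(\|A\|,\|v\|)$ over the triples ending in $a$.

This function is even, subadditive and submultiplicative. It is finite and continuous, as one sees using multiples of the projection along $\ker\lambda$ onto the line in $\Lambda$. It dominates $|a|$, since $a$ is an eigenvalue of $A$. It is doubling, since the pairs $(A,v)$ form a subgroup of a normed space of bounded dimension. The inclusion $R_s^0\subset P_s/t_1$ gives the first conclusion.

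For $t\in T_2$, the matrix $A_{t/t_1}-qI$ and the relation $t-t_1\in P_2$ show that $\rho^0(q(t/t_1-1))\lesssim1$. By doubling, $|R_s^0|\gtrsim|T|$ for each fixed $s$. Since $|T_2+qt_1R_s^0|\lesssim|T|$, averaging provides $t_0\in T_2$ with

$$|T_2\cap(t_0+qt_1R_{2s}^0)|\gtrsim|T|.$$

For $t$ in this set, $t/t_0-1\in(qt_1/t_0)R_{2s}^0$. Multiplying triples on the left by $A_{t_1/t_0}$ shows that this last set lies in $R^0_{Cs}$, with $C$ independent of $s$. Take $s=1/C$. □

Let $\rho$ be the gauge (4). It has $|R_1|\approx m$, so we now write $m=|R_1|$.

By the last two lemmas, $|F|\gtrsim m^{-1/2}$ on a subset $X\subset t_0Q_C$ of area $\gtrsim m$. For a small fixed $s$, the function $a\mapsto|X\cap aQ_s|$ has integral $\gtrsim m^2$. By (3), its support has area $O(m)$, so it takes a value $\gtrsim m$. Dilating $F$ and applying a cutoff from Lemma 2.1, we obtain a generator supported in $Q_{1/1000}$. It remains to determine its phase.

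**Lemma 2.6.** *There is a unitary character $\kappa$ of $\mathbb C^*$ such that $m^{-1/2}\kappa\sigma$ is a generator.*

*Proof.* Let $F$ be a generator supported in $Q_{1/1000}$. The operators $\pi(a,y)F=(e_yF)_a$ are unitary for $(\cdot,\cdot)$. They represent the group with law $(a,y)(b,z)=(ab,\bar by+z)$, whose left Haar measure is $d^\times a\,dy$. All elements below have $|a|\approx1$, so inversion and right translation distort measure by bounded factors.

Put $V(\gamma)=(F,\pi(\gamma)F)$. Lemma 2.3 gives $\int|V|\lesssim1$, and Plancherel gives $\int|V|^2\approx1$. For small $c$, the set $H=\{|V|\ge c\}$ thus has measure $\approx1$. By Plancherel and (9), each of its fibers over $a$ has area $O(1/m)$.

*A generator with many almost-periods.* The vector $\int_HV(\gamma)\pi(\gamma)F\,d\gamma$ has inner product $\gtrsim1$ with $F$. Expanding its squared norm gives $\iint_{H\times H}|V(t^{-1}\gamma)|\gtrsim1$. Hence, for $H'=\{|V|\ge c'\}$ with $c'$ small,

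$$\int_H|H\cap tH'|\,dt\gtrsim1.$$

Let $\delta>0$ be small; until it is fixed, we indicate all dependence on $\delta$. The set $P=\{u:|uH'\cap H'|\ge\delta\}$ has measure $O(1/\delta)$. Call $(\gamma,\gamma')$ *bad* if $\gamma'^{-1}\gamma\notin P$. Since $H'$ is symmetric, both members of a bad pair lie in $tH'$ only for a set of $t$ of measure at most $\delta$. We can therefore choose $\Gamma=H\cap tH'$ with $|\Gamma|\gtrsim1$, such that the bad pairs in $\Gamma\times\Gamma$ have measure $O(\delta)$. Set

$$F_1=\int_\Gamma V(\gamma)\pi(\gamma)F\,d\gamma.$$

Then $(F_1,F)\gtrsim1$ and $\|F_1\|\lesssim1$. So $F_1$ is a generator, with constants independent of $\delta$, and it is supported in $Q_{1/100}$.

For half of the $\gamma'\in\Gamma$, the vector $\pi(\gamma'^{-1})F_1$ is within $O(\delta)$ of the image of a fixed ball under the operator

$$L^2(P)\ni b\longmapsto\int_Pb(u)\pi(u)F\,du.$$

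This operator has Hilbert–Schmidt norm $O(\delta^{-1/2})$, so that image is covered by $O_\delta(1)$ balls of radius $\delta$. Keep the $\gamma'$ belonging to a most popular ball, fix one of them, $\gamma''$, and consider the elements $\gamma=\gamma''\gamma'^{-1}$. We obtain

$$\|\pi(\gamma)F_1-F_1\|_2\lesssim\delta\quad\text{on a set of }\gamma\text{ of measure}\gtrsim_\delta1.\tag{12}$$

*Use of conjugation.* The bound on the fibers of $H$, together with (5), gives

$$\|F_1^2\|_A\lesssim m^{-1}[F_1,\bar F]\lesssim1/m.$$

Since $\|F_1^2\|_2^2\approx1/m$, there is $y_0$ with $|\int e_{2y_0}F_1^2\,d^\times\omega|\gtrsim1$. Replace $F_1$ by $e_{y_0}F_1$. This preserves (12), because conjugation by $(1,y_0)$ preserves Haar measure.

Now fix $\delta$ small enough. Every $\gamma=(a,y)$ in (12) obeys

$$\Big|\int e_{2y}F_1^2\,d^\times\omega\Big|=\Big|\int(\pi(\gamma)F_1)^2\,d^\times\omega\Big|\gtrsim1.$$

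By Plancherel, this confines $y$ to a set of area $O(1/m)$. So for some $y$, (12) holds on a set of $a$ of area $\gtrsim m$. Plancherel on $\mathbb C^*$ then gives

$$m\lesssim\int\big|\big((e_yF_1)_a,F_1\big)\big|^2\,d^\times a\lesssim\sup_\kappa|(F_1,\kappa)|^2.$$

Thus $|(F_1,\kappa\sigma)|\gtrsim m^{1/2}$ for some character $\kappa$. Finally $[\kappa\sigma,\kappa\sigma]=[\sigma,\sigma]\lesssim m$, by (3) and Lemma 2.1(c). Apply Lemma 2.3(c). □

**Lemma 2.7.** *The function $m^{-1/2}\sigma$ is a generator.*

*Proof.* By (5) and Lemma 2.3,

$$\int\|\kappa^2\sigma\sigma_a\|_A\,d^\times a=[\kappa\sigma,\bar\kappa\sigma]\lesssim m.$$

Choose $a\in Q_{1/1000}$ for which the integrand is $O(1)$, and put $\tau=\sigma\sigma_a$. Since $\|\tau\|_2^2\approx m$, there is $y$ such that $I=\int\kappa^2\bar e_y\tau\,d^\times\omega$ has $|I|\gtrsim m$. Substituting $(1+z)\omega$ for $\omega$ gives, when $\rho(z)$ is small,

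$$\int(\kappa^2\bar e_y\tau)(\omega)\,\overline{e_y(z\omega)}\,d^\times\omega=\bar\kappa^2(1+z)\,I+O(m\rho(z)).\tag{13}$$

Fix a large integer $J$, then a small $r$, and let $z\in R_r$. By (13), the functions $\omega\mapsto e_y(lz\omega)$, $0\le l\le J$, all correlate with the same unimodular function in $L^2(\tau\,d^\times\omega)$. By Cauchy–Schwarz, two of them correlate with each other. That is,

$$\Big|\int e_y(lz\omega)\tau(\omega)\,d^\times\omega\Big|\gtrsim m\quad\text{for some }1\le l\le J.$$

The function $\tau|\omega|^{-2}$ is $\rho$-smooth, so translating $\omega$ by $b$ gives $|e_y(lzb)-1|\lesssim\rho(b)$. With $q=J!$, we get $|e_y(qzb)-1|\lesssim\rho(b)$ for all $z\in R_r$ and all $b$.

Now use (13) with $qzb$ in place of $z$. Since $e_y(qzb\omega)=1+O(\rho(b))$ on the support of $\tau$, we find, for small $\rho(b)$,

$$|\kappa^2(1+qzb)-1|\lesssim\rho(b).$$

The series $\sqrt{1+4x}=1+\sum_{n\ge1}c_nx^n$ has *integer* coefficients, with $|c_n|\le4^n$. Therefore $1+4qzb=(1+qzb')^2$, where $b'=\sum c_nb(qzb)^{n-1}$ obeys $\rho(b')\lesssim\rho(b)$. Hence

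$$|\kappa(1+4qzb)-1|\lesssim\rho(b),\qquad z\in R_r.\tag{14}$$

Let $S=4qR_s$, with $s$ small. Put $\sigma'(\omega)=|S\cap(\omega-1+S)|/|S|$ and $G=\kappa\sigma'$. Then $\|\sigma'\|_A=1$ and $G=\sigma'\kappa\sigma$, so $m^{-1/2}|\omega|^2G$ is a generator.

If $\omega$, $\omega+u$, $\omega+v$ and $\omega+u+v$ lie in the support of $\sigma'$, then (14) gives

$$\frac{\kappa(\omega)\kappa(\omega+u+v)}{\kappa(\omega+u)\kappa(\omega+v)}=\kappa\Big(1-\frac{uv}{(\omega+u)(\omega+v)}\Big)=1+O(s).$$

For a small fixed $s$, it follows that $\|\check G\|_4^4\gtrsim\|\sigma'*\sigma'\|_2^2\gtrsim m^3$. Since $\|G\|_2^2\lesssim m$, we get $\|\check G\|_\infty\gtrsim m$. In other words, $|(|\omega|^2G,e_{y'}\sigma)|\gtrsim m$ for some $y'$. By Lemma 2.3(c), $m^{-1/2}e_{y'}\sigma$ is a generator, and so is $m^{-1/2}\sigma$. □

*Proof of Theorem 1.3.* We have $\|\sigma_\rho\|_A=1$, $[\sigma_\rho,\sigma_\rho]\lesssim m$ and $(\sigma,\sigma_\rho)\gtrsim m$. Hence $m^{-1/2}\sigma_\rho$ is a generator, and Lemma 2.3(b) gives (1).

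*The width.* Warp the function represented by $\sigma$ with $g(x)=(x_1+\cos x_2,x_2)$. The result is represented by

$$G(\omega)=\int e^{iN\omega_1\cos(x/N)-ix\omega_2}\,\tilde\sigma(\omega_1,x)\,dx,$$

where $\tilde\sigma$ is the inverse Fourier transform in the second variable. In that variable $\sigma$ is supported and smooth at scale $\theta$, so $|\partial_x^k\tilde\sigma|\lesssim\theta^{1+k}(1+\theta|x|)^{-3}$.

By van der Corput's lemma [16], the range $|x|\le N$ contributes $O(\theta N^{1/2})$. Using second or third derivatives of the phase, the range $kN\le|x|\le(k+1)N$ contributes $O(\theta N^{2/3}(1+\theta Nk)^{-2})$ for $k\ge1$. Thus

$$\|G\|_\infty\lesssim\theta N^{1/2}+N^{-1/3}.$$

On the other hand, $G$ is supported where $\omega_1\approx1$, and $\||\omega|G\|_2\lesssim\|G\|_2\approx m^{1/2}$. So a smooth truncation of $m^{-1/2}G$ is a generator. The $L^1$ bound in (9) forces $\|G\|_\infty\gtrsim1$. Hence $\theta\gtrsim N^{-1/2}$ for large $j$, and finitely many $j$ only affect the constant.

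*Commensurability.* Suppose that $m^{-1/2}\sigma$ and $m'^{-1/2}\sigma'$, built from two gauges, are generators at the same scale. With $s=1/100$,

$$\max(m,m')\lesssim|Q_s/Q_s'|\lesssim[\sigma,\sigma']\lesssim\sqrt{mm'}.$$

Hence $m\approx m'$, and $|Q_s\cap aQ_s'|\gtrsim m$ for some $a$. Ratios of points of this set lie in $Q_1\cap Q_1'$, so the gauges are commensurable.

Any gauge satisfying (1) provides such a generator, which proves uniqueness. Dilation by $2$ gives $w_j\approx w_{j+1}$ and carries generators to generators, which proves admissibility. Conversely, commensurable gauges have $(\sigma_\rho,\sigma_{\rho'})\gtrsim m$, and (6) shows that their norms are equivalent on octaves.

*Summation over octaves.* Assume $w_j\lesssim1$, and put

$$A_\nu=\int_{1/4\le|a|\le4}\int|\langle f_a(\cdot+x),\chi\varphi_\nu\rangle|\,dx\,d^\times a.$$

Lemma 2.2 gives $\sum A_\nu\lesssim\|f\|_\Phi$.

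At scale $j$, (8) applied to a generator gives $\sum\|\eta_\nu\|_2\lesssim N^2$. Recall that $\sum\|\eta_\nu\|_2^2\approx N^2$ and $\|\eta_\nu\|\lesssim1$. For small $c$, the set $S_j=\{\nu:\|\eta_\nu\|_2\ge c\}$ therefore has $\gtrsim N^2$ elements.

For $\nu\in S_j$, the function $\eta_\nu$ is a generator. Lemma 2.3(b) and (7), applied to $\Delta_jf$, give $\|\Delta_jf\|_\Phi\lesssim N^2A_\nu$. Each $\nu$ lies in $O(1)$ of the sets $S_j$, because $\sum_j\|\Delta_j(\chi\varphi_\nu)\|_2^2\lesssim1$. Averaging over $S_j$ and summing,

$$\sum_{j\ge1}\|\Delta_jf\|_\Phi\lesssim\|f\|_\Phi.$$

At the coarse scale, $\|\Delta_0f\|_{L^1}\lesssim\int\|\chi(\cdot-x)f\|_2\,dx\lesssim\|f\|_\Phi$. By modulating and dilating one function $\check\sigma$, we find a function of finite $\Phi$-norm whose Fourier transform equals $1$ on the support of $\Delta_0$. Convolving with it gives $\|\Delta_0f\|_\Phi\lesssim\|\Delta_0f\|_{L^1}$.

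These bounds, the triangle inequality and (1) prove (2). The last assertion of the theorem follows from (2) and the discussion of commensurability. □

## 3 Construction of Invariant Frames

### 3.1 A Tight Frame for Each Admissible Sequence

Fix $j\ge1$, and write $N=2^j$ and $\rho=\rho_j$. Choose a maximal family of points $a_i$ in the $j$-th octave such that the tiles $a_iQ_{1/400}$ are disjoint. By (3), the tiles $a_iQ_{1/100}$ cover the octave. By comparing areas, the tiles $a_iQ_{1/10}$ have bounded overlap. The functions

$$\psi_i(\omega)=\frac{\sqrt{\Delta_j(a_i\omega)}\;\sigma(\omega)}{\big(\sum_k\sigma(a_i\omega/a_k)^2\big)^{1/2}},$$

taken to be zero where the numerator vanishes, are therefore uniformly $\rho$-smooth. They obey $\sum_i\psi_i(\omega/a_i)^2=\Delta_j(\omega)$.

Since the tiles may be disconnected, the usual Cartesian grid of positions must be replaced.

**Lemma 3.1.** *There are points $y_n$ and weights $c_n\approx1/m$ such that $\sum_nc_n|\check G(y_n)|^2=\|\check G\|_2^2$ for every $G\in L^2$ supported in $Q_{1/50}$. The points are uniformly separated for $\rho^*$, and lie in disjoint cells of area $\approx1/m$ and $\rho^*$-diameter at most $1$.*

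*Proof.* Lemma 2.1 provides a real even kernel $K$ such that $\hat K$ is $\rho$-smooth, equals $1$ on $R_{1/10}$, and is supported in $R_{1/5}$. If $\rho^*(y')\le\epsilon\le1$, then

$$|K(y+y')-K(y)|\lesssim m\min\big(\epsilon,(1+\rho^*(y))^{-M}\big).$$

Fix $\epsilon\le1/2$ so small that this majorant has integral at most $1/3$.

Take a maximal $\epsilon$-separated set $\{y_n\}$ for $\rho^*$. Partition the plane into cells $C_n$ lying between the balls of radii $\epsilon/2$ and $\epsilon$ about $y_n$. By Lemma 2.1(d), $|C_n|\approx1/m$.

For bounded $b$, put $Pb=\sum_n(\int_{C_n}b)\,\delta_{y_n}$. Then $\|K*(b-Pb)\|_\infty\le\|b\|_\infty/3$. So the equation $b=1+K*(b-Pb)$ has a solution with $1/2\le b\le3/2$. Let $c_n=\int_{C_n}b$. The function $u=|\check G|^2$ obeys $u*K=u$, and integrating the equation against $u$ gives $\int u=\sum c_nu(y_n)$. □

Define

$$\hat\varphi_{j,i,n}(\omega)=|a_i|^{-1}c_n^{1/2}\,(\psi_i\bar e_{y_n})(\omega/a_i).$$

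At the coarse scale, take normalized translates of $(\sqrt{\Delta_0})^\vee$ along a fine lattice. By Lemma 3.1, these functions together form a tight frame with bound one. Replacing each element by its real and imaginary parts gives a real tight frame.

### 3.2 Invariance

A *packet of scale $j$* is a function with

$$\hat\varphi(\omega)=N^{-1}m^{-1/2}(\psi\bar e_y)(\omega/a),$$

where $|a|\approx N$ and $\psi$ is $\rho_j$-smooth and supported in $Q_{1/50}$. Its center is $y/\bar a$. The functions $\varphi_{j,i,n}$ and their conjugates are packets.

**Lemma 3.2.** *For every $p>0$, the coefficients of $W\varphi$ in the above complex frame are bounded in $\ell_p$, uniformly over packets $\varphi$ and over bounded families of warpings.*

*Proof.* Let $x_0$ be the preimage under $g$ of the center of $\varphi$.

*Distant scales.* By Lemma 2.1(c), a packet decays rapidly at the scale $1/(N\theta)\lesssim N^{-1/2}$. Away from $x_0$, the function $W\varphi$ and its derivatives are therefore $O(N^{-M})$, with rapid decay. Near $x_0$, the phase $g(x)\cdot\eta-x\cdot\omega$ has gradient $\gtrsim N+|\omega|$ whenever $|\eta|\approx N$ and $|\omega|/N\notin[1/C,C]$. Integration by parts shows that the part of $W\varphi$ at these frequencies is a Schwartz function centered at $x_0$, with bounded seminorms.

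Such a function has coefficients $O(2^{-Mj'}(1+|x_\nu-x_0|)^{-M})$ against elements of scale $j'$ and center $x_\nu$. Each unit disc contains $O(2^{Cj'})$ such centers. This settles the scales $|j'-j|>C$, and also all scales when $j$ is bounded.

*Normal form.* Linearize $g$ at $x_0$. Every invertible real linear map of $\mathbb C$ is a complex multiplication followed by a map $z\mapsto z+c\operatorname{Im}z$. Since $\rho(c\operatorname{Im}z)\le|c|\rho(z)$, the latter map is bi-Lipschitz for $\rho$. After a translation and an $L^2$-normalized similarity, $W\varphi$ thus becomes a bounded multiple of $m^{-1/2}u$, where

$$u(x)=h_1(x)\,\check\psi_1(x+r(x)).$$

Here $\psi_1$ is a $\rho$-smooth band function supported in $Q_C$. Moreover $|\partial^kh_1|\lesssim N^{-k}$, $r$ vanishes to second order at $0$, $|\partial^kr|\lesssim N^{1-k}$ for $k\ge2$, and $|x+r(x)|\approx|x|$.

The parabolic condition $\theta^2\gtrsim1/N$ gives

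$$\rho^*(r(x))\lesssim|x|^2/N\lesssim\rho^*(x+r(x))^2.$$

By subadditivity and Lemma 2.1(c),

$$|u(x)|\lesssim m(1+\rho^*(x))^{-M}.\tag{15}$$

We also claim that

$$|\hat u(\omega)|\lesssim d(\omega)^{-M},\qquad d(\omega)=1+\operatorname{dist}(\omega,\operatorname{supp}\psi_1)/\theta.\tag{16}$$

By (15) we may assume $d\ge2$. Put $t=\sqrt d$, and cut $u$ smoothly at $|x|\approx t/\theta$. The outer part has $L^1$ norm $O(t^{-M})$, by (15).

The inner part has Fourier transform $(2\pi)^{-2}\int\psi_1(\eta)\hat p_\eta(\omega-\eta)\,d\eta$, where $p_\eta$ is $h_1e^{ir\cdot\eta}$ times the cutoff. Each derivative of $p_\eta$ costs $O(\theta t)$, so $|\hat p_\eta(\zeta)|\lesssim(t/\theta)^2(\theta t/|\zeta|)^M$. Integrating over $|\zeta|\ge(d-1)\theta$ gives $O(d^{3-M/2})$, which proves (16).

*Neighboring scales.* Let $\rho'=\rho_{j'}$, with $|j'-j|\le C$; this gauge is commensurable with $\rho$. In the new coordinates, consider one tile $bQ'_{1/50}$ of the frame. Let $d$ be the infimum of $d(\omega)$ on it, and pick $\omega_0$ in the tile with $\rho(\omega_0-1)\lesssim d$. The set

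$$X=\omega_0\,(R_{1/d}\cap R'_{1/100})$$

has area $\gtrsim d^{-C}m$, and $\omega_0+X\subset Q_{Cd}\cap bQ'_{1/10}$. By bounded overlap, only $O(d^C)$ tiles correspond to a given dyadic value of $d$.

Next, the function $\tilde\rho=\max(\rho,\rho'(\cdot/b))$ is subadditive, doubling, and $O(1)$ on $X$. Let $x_n$ be the centers of the frame elements on this tile. Lemmas 2.1(b) and 3.1 show that at most $O((td)^C)$ of them have $\tilde\rho^*(x_n)\le t$, for $t\ge1$.

The corresponding coefficients are comparable to

$$m^{-1}\Big|\int\hat u(\omega)\,\psi_i(\omega/b)\,e^{ix_n\cdot\omega}\,d\omega\Big|.$$

They are $O(d^{-M})$ by (16). They are also $O((1+\tilde\rho^*(x_n))^{-M})$. To see this, write the integral as a convolution in space, use (15) and Lemma 2.1, and note that $\tilde\rho^*$ is dominated by the duals of both $\rho$ and $\rho'(\cdot/b)$.

The sum of the $p$-th powers is therefore at most a constant times

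$$\sum_{d,t\ \mathrm{dyadic}}d^C(td)^C\min(d^{-M},t^{-M})^p,$$

which is finite for large $M$. □

*Proof of Theorem 1.4.* Apply Lemma 3.2 to the frame elements and their conjugates. Coarse-scale elements are covered by the Schwartz estimate in its proof. This gives the stated $\ell_p$ bound for the real frame.

With $W=I$ and $\psi=\sigma$, the lemma shows that $w_j\lesssim1$ and that $m^{-1/2}\sigma$ is a generator. By Lemma 2.3, (1) holds with the prescribed gauges. □

### 3.3 Related work

The sufficiency of parabolic localization for sparse representations of changes of variables, and of more general Fourier integral operators, goes back to Córdoba and Fefferman [5], Smith [15], and Candès and Demanet [4]. Lemma 3.2 follows their strategy of linearizing on each packet.

Bytchenkoff and Voigtlaender [3] constructed the function spaces of $(\alpha,\beta)$ wave packets, distinguished them from one another, and proved their invariance under linear maps. Gressman [10] built wave packet frames for general tilings. Getter and Trapasso [8] studied the stability of $(\alpha,\beta)$ scattering transforms under deformations. In these works the tiling is given in advance, whereas Theorem 1.3 derives it.

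Several of our tools have known sources. Inequality (6) is the change-of-window argument of coorbit theory [7], and Lemma 3.1 uses the oscillation estimates of that theory. Lemma 2.2 adapts an argument of Lindenstrauss and Pełczyński [13] on unconditional decompositions of $\ell_1$. The choice of $\Gamma$ in Lemma 2.6 is Gowers's dependent random choice [9], and the rank reduction in Lemma 2.5 follows Bilu [2].

Approximate rings have a structure theory due to Krupiński [11] and to Krupiński and Machado [12], based on locally compact models. Lemma 2.5 is a concrete result in the same spirit, and its models resemble Meyer's cut-and-project sets [14]. Finally, recovering a window from the concentration of its matrix coefficient has a finite-field analogue in the inverse theorems for stabilizer states [1].

## 4 Examples

Fix $(\alpha,\beta)$ in the triangle, and let $\theta_j=2^{(\beta-1)j}$.

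*The standard tiles.* Taking $\rho_j^0(t)=2^{(1-\alpha)j}|t|$ in (4) gives an admissible sequence of type $(\alpha,\beta)$. Its tiles are comparable to the rectangles of [6]. For $\alpha=\beta=1/2$ we obtain $\rho_j(z)=2^{j/2}|z|$.

*Combs.* Suppose that $\beta<\alpha<1$, and choose

$$0<\gamma\le\min\Big(\alpha-\beta,\frac{1-\alpha}3\Big).$$

At scale $j$, put $\epsilon=2^{-\lceil(1-\alpha)j\rceil}$, $L=2^{\gamma j}$ and $\delta=\epsilon/L$. Define

$$\rho_j^0(t)=\min_{n\in\mathbb Z}\Big(\frac{|n|}L+\frac{|t-n\epsilon|}\delta\Big).\tag{17}$$

This function is even, subadditive and uniformly doubling, being the quotient of a norm restricted to $\mathbb Z\times\mathbb R$. Since $L^3\epsilon\le1$, we have $|t|\le\sqrt\delta\,\rho_j^0(t)$. Therefore

$$\rho_j^0(tt')\le|tt'|/\delta\le\rho_j^0(t)\rho_j^0(t'),$$

and (4) produces a gauge.

Its unit ball is a comb of about $L$ teeth, each of size $\delta$ by $\theta_j$, spaced $\epsilon$ apart in the radial direction. Here $\delta\gtrsim\theta_j$, and the total area is $\approx\epsilon\theta_j$. Consecutive spacings have ratio $1$ or $2$, so the sequence is admissible, of type $(\alpha,\beta)$.

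*Proof of Corollary 1.5.* (a) This restates $2^{-j/2}\lesssim\theta_j\le1$ and $\theta_j^2\lesssim m_j\lesssim\theta_j$.

(b) The standard tiles and Theorem 1.4 give one class of each type. If $\alpha=\beta$, then $R_1$ contains the disc of radius $\theta$ and has comparable area. If $\alpha=1$, then $R_1$ lies in $[-1,1]\times[-\theta,\theta]$ and has comparable area. In both cases the gauges are commensurable with the standard ones, so Theorem 1.3 gives uniqueness.

In the remaining cases, consider the combs (17) with parameters $\gamma<\gamma'$. They have the same spacing, so their intersection has area $O(2^{(\gamma-\gamma')j}m_j)$. They are not commensurable, and the corresponding frames are inequivalent.

(c) For large $N=2^j$, the band function representing $\Delta_j(h\sin Nx_1)$ has supremum $\approx N$. By (9),

$$N\lesssim m_j^{-1/2}N^{1/2}/w_j,\qquad\text{that is,}\qquad w_j\sqrt{Nm_j}\lesssim1.$$

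But $w_j\ge1$ and $m_j\gtrsim\theta_j^2\gtrsim1/N$. Hence $\Phi$ is economical and of type $(1/2,1/2)$, and (b) applies.

(d) Under this hypothesis, $m^{-1/2}e^{iN|\omega|}\sigma$ is a generator. As at the start of Lemma 2.7, there are $a\in Q_{1/1000}$ and $y$ with

$$\Big|\int e^{iN|\omega|}\sigma\sigma_a\,\bar e_y\,d\omega\Big|\gtrsim m.$$

In the variable $\omega_2$, the phase has second derivative $\approx N$ and the amplitude has bounded variation. The support projects onto a set of length $O(m/\theta)$ on the real axis. Van der Corput's lemma gives $m\lesssim N^{-1/2}m/\theta$. Together with admissibility, this gives $\theta\approx N^{-1/2}$. □

## 5 Discussion

For real tight frames in the plane, much of the phase-space picture of [6] follows from invariance alone. At the level of $\ell_1$ sparsity on each octave, the tiling must be polar, and its angular resolution cannot be finer than parabolic. Within this class, wave atoms are the only transform, up to equivalence, that attains their bound on oscillatory patterns.

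The radial variable has more freedom than one exponent can record. Invariance asks the radial profile of a tile to be an approximate ring, and intervals are only the simplest examples.

The hypotheses enter at identifiable points. Amplitudes $h$ are used in Lemma 2.2, reality is used to remove the phase of the window, and the dimension enters through the commutative group $\mathbb C^*$. We have not treated general complex frames or higher dimensions. When the weights $w_j$ are unbounded, our description holds octave by octave only. We also leave open which admissible sequences can be realized by orthonormal bases.

## References

[1] S. Arunachalam, A. Dutt, Polynomial-time tolerant testing stabilizer states, in *Proc. STOC* (2025).

[2] Y. Bilu, Structure of sets with small sumset, *Astérisque* **258** (1999), 77–108.

[3] D. Bytchenkoff, F. Voigtlaender, Design and properties of wave packet smoothness spaces, arXiv:1904.10687.

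[4] E. J. Candès, L. Demanet, The curvelet representation of wave propagators is optimally sparse, *Comm. Pure Appl. Math.* **58** (2005), 1472–1528.

[5] A. Córdoba, C. Fefferman, Wave packets and Fourier integral operators, *Comm. PDE* **3** (1978), 979–1005.

[6] L. Demanet, L. Ying, Wave atoms and sparsity of oscillatory patterns, *Appl. Comput. Harmon. Anal.* **23** (2007), 368–387.

[7] H. G. Feichtinger, K. Gröchenig, Banach spaces related to integrable group representations and their atomic decompositions I, *J. Funct. Anal.* **86** (1989), 307–340.

[8] M. Getter, S. I. Trapasso, The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds, arXiv:2607.21578.

[9] W. T. Gowers, A new proof of Szemerédi's theorem for arithmetic progressions of length four, *Geom. Funct. Anal.* **8** (1998), 529–551.

[10] P. T. Gressman, On frames of smooth, compactly-supported wave packets adapted to tilings of frequency space, arXiv:2208.02937.

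[11] K. Krupiński, Locally compact models for approximate rings, arXiv:2203.05609.

[12] K. Krupiński, S. Machado, On the structure of approximate rings, arXiv:2604.04581.

[13] J. Lindenstrauss, A. Pełczyński, Absolutely summing operators in $\mathcal L_p$-spaces and their applications, *Studia Math.* **29** (1968), 275–326.

[14] Y. Meyer, *Algebraic Numbers and Harmonic Analysis*, North-Holland, 1972.

[15] H. F. Smith, A Hardy space for Fourier integral operators, *J. Geom. Anal.* **8** (1998), 629–653.

[16] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993, Chapter VIII.

[17] T. Tao, V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006, Chapters 2, 5 and 6.
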